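\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{nota}[theo]{Notation}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathbb{G}_{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}

\title{Geodesics of Gaussian distributions using a Wronskian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Geodesic IGO} (GIGO, Bensadon \cite{GIGO}) is a black-box optimization
method which moves a probability distribution along geodesics of the Fisher
metric. For Gaussian distributions, it rests on one theorem: a curve is a
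geodesic if and only if two explicit quantities are constant along it. The
usual proofs start from the expression of the metric in terms of mean and
covariance, and either differentiate it or apply Noether's theorem to its
symmetries.

We give a proof which needs neither this expression nor any symmetry. The
matrix $\Lambda$ of natural parameters and the matrix $M$ of moments have a
constant product, and the geodesic equation reads
$\Lambda\ddot M=\ddot\Lambda M$. It thus says exactly that the Wronskian
$\Lambda\dot M-\dot\Lambda M$ is constant. Up to a factor $2$, the two blocks
of this Wronskian are the two quantities of the theorem.

We then deduce the equations for a square root of the covariance, the explicit
form of the geodesics, and the fact that GIGO and xNES follow the same
trajectory exactly when the mean does not move.
\end{abstract}

\tableofcontents

\section*{Introduction}
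\addcontentsline{toc}{section}{Introduction}

Suppose that we are looking for the minimum of a function $f\colon\R^d\to\R$
which is only accessible through its values. A common strategy is to draw
points from a Gaussian distribution $\cN(\mu,\Sigma)$, to rank them with $f$,
and to shift the distribution towards the best ones. Information geometric
optimization (IGO, \cite{IGO}) prescribes the initial speed of this shift.
Bensadon \cite{GIGO} proposed to continue along the corresponding geodesic of
the Fisher metric, so that no choice of coordinates affects the result.

One then has to find these geodesics. The main theorem of \cite{GIGO}
(Theorems 18 and 19 there) states that they are exactly the curves along which
\begin{equation}\label{invariants}
J_\mu=\Sigma^{-1}\dot\mu
\qquad\text{and}\qquad
J_\Sigma=\Sigma^{-1}(\dot\mu\mu^T+\dot\Sigma)
\end{equation}
are constant, which is a first order differential equation. The proof begins
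with the formula
\begin{equation}\label{fisherformula}
\|(\dot\mu,\dot\Sigma)\|^2
=\dot\mu^T\Sigma^{-1}\dot\mu
+\tfrac12\tr\big(\Sigma^{-1}\dot\Sigma\Sigma^{-1}\dot\Sigma\big)
\end{equation}
for the metric, checks that it is invariant under the affine group, and
applies Noether's theorem to $d+d^2$ one-parameter subgroups.

Our aim is to do without all three steps. The idea is to use two
parametrizations at once, the natural parameters and the moments. The Fisher
metric pairs the speed in one with the speed in the other through a form with
\emph{constant} coefficients, and the relation between the two
parametrizations is bilinear too. An integration by parts and the product rule
then give both directions of the theorem.

Section \ref{SecDef} fixes the definitions. In Section \ref{SecDual}, we
introduce the two parametrizations, and show that a geodesic is a curve whose
accelerations in them are opposite. This fact is classical (see \cite{Ama}),
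but we prove it.

In Section \ref{SecMain}, we prove the main theorem and compare the argument
with the earlier ones. Its proof is complete at that point, and uses no result
from the literature beyond calculus.

The rest of the text recovers the consequences drawn in \cite{GIGO}: the square
root equations and the explicit solution of Calvo and Oller \cite{CO91} in
Section \ref{SecExpl}, and the comparison with xNES \cite{xNES} in Section
\ref{SecComp}. All these statements are known. Our contribution is the
derivation of \eqref{invariants} as a Wronskian, which we have not seen
elsewhere.

\section{Definitions: Fisher metric, GIGO}
\label{SecDef}

We define here the metric and the curves that we want to describe.

\begin{nota}
We write $\Gd$ for the set of distributions $\cN(\mu,\Sigma)$, with
$\mu\in\R^d$ and $\Sigma$ symmetric positive definite, and $p(x)$ for the
density of such a distribution. If $u$ is a tangent vector to $\Gd$, then
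$\partial_u$ is the derivative in the direction $u$. Curves are smooth and
defined on an interval containing $0$. A dot is a derivative along the curve.
\end{nota}

\begin{defi}[Fisher metric]\label{DefFisher}
The scalar product of two tangent vectors $u,w$ at the same point of $\Gd$ is
\begin{equation}\label{fisher}
\langle u,w\rangle
=\int(\partial_u\ln p)(\partial_w\ln p)\,p\,\dd x
=\int(\partial_u\ln p)(\partial_w p)\,\dd x .
\end{equation}
\end{defi}

\begin{defi}[Geodesics]
A curve $\gamma$ is a \emph{geodesic} if each of its restrictions to a segment
$[t_0,t_1]$ is a critical point of the energy
$\int_{t_0}^{t_1}\langle\dot\gamma,\dot\gamma\rangle\,\dd t$ among curves with
the same endpoints.\footnote{This is the standard notion. It is worded in
\cite{GIGO} with local extrema, and then used through the Euler--Lagrange
equations, which characterize critical points. Every local extremum is
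critical, and a critical curve is a minimum on short enough segments.}
\end{defi}

A \emph{GIGO step} of size $\delta t$ follows, for a time $\delta t$, the
geodesic which leaves the current distribution with the IGO speed. The way
this speed is computed from the samples will play no role.

\section{Natural parameters, moments}
\label{SecDual}

\subsection{Two parametrizations of $\Gd$}

\begin{nota}
For $x\in\R^d$, let $\hat x\in\R^{d+1}$ be the column $x$ followed by a $1$.
To $\cN(\mu,\Sigma)$, we attach the matrices
\begin{equation}\label{charts}
\Lambda=\Sigma^{-1}\begin{pmatrix}I&-\mu\end{pmatrix},
\qquad
M=\int\hat x\hat x^T p\,\dd x
=\begin{pmatrix}\Sigma+\mu\mu^T&\mu\\ \mu^T&1\end{pmatrix},
\end{equation}
of sizes $d\times(d+1)$ and $(d+1)\times(d+1)$.\footnote{Up to constant
factors, the entries of $\Lambda$ are the natural parameters of the Gaussian
family. The map $M$ is the embedding of Calvo and Oller \cite{CO90}.}
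\end{nota}

We can read $(\mu,\Sigma)$ smoothly off either matrix. Thus $\Lambda$
parametrizes $\Gd$ by an open subset of the space of matrices whose left
$d\times d$ block is symmetric, and $M$ parametrizes $\Gd$ by an open subset
of the affine space of symmetric matrices whose last entry is $1$. The matrix
$M$ is invertible, since $y^TMy=\int(y^T\hat x)^2p\,\dd x>0$ for $y\neq0$.
Multiplying out, we find
\begin{equation}\label{product}
\Lambda M=\begin{pmatrix}I&0\end{pmatrix}.
\end{equation}

The next proposition is all we need to know about the metric.

\begin{prop}\label{PropPairing}
There is a bilinear form $b$, which does not depend on the point of $\Gd$,
such that $\langle u,w\rangle=b(\partial_u\Lambda,\partial_wM)$.
\end{prop}

\begin{proof}
Up to a term independent of $x$, the function $\ln p(x)$ is equal to
$-\frac12x^T\Sigma^{-1}x+\mu^T\Sigma^{-1}x=b(\Lambda,\hat x\hat x^T)$, where
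\[
b\left(\begin{pmatrix}P&q\end{pmatrix},
\begin{pmatrix}B&m\\ m^T&c\end{pmatrix}\right)=-\tfrac12\tr(PB)-q^Tm .
\]
Insert this in \eqref{fisher}, and use $\int\partial_wp\,\dd x=0$ and
$\int\hat x\hat x^T\partial_wp\,\dd x=\partial_wM$. (The Gaussian decay of $p$
allows differentiation under the integral.)
\end{proof}

\subsection{Geodesics and accelerations}

Each parametrization has its own straight lines, and so its own notion of
acceleration.

\begin{defi}[Accelerations]\label{DefAcc}
The \emph{accelerations} of a curve $\gamma$ at time $t$ are the tangent
vectors $a_\Lambda$ and $a_M$ at $\gamma(t)$ such that
\[
\partial_{a_\Lambda}\Lambda=\ddot\Lambda,\qquad \partial_{a_M}M=\ddot M .
\]
They exist and are unique because $\Lambda$ and $M$ are parametrizations.
\end{defi}

\begin{prop}\label{PropAcc}
A curve is a geodesic if and only if $a_\Lambda+a_M=0$ at all times.
\end{prop}

\begin{proof}
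Deform the curve along a vector field $w$ vanishing at $t_0$ and $t_1$. The
energy is $\int b(\dot\Lambda,\dot M)\,\dd t$ with $b$ constant, so after
integration by parts its first variation is
\[
-\int_{t_0}^{t_1}\Big(b(\ddot\Lambda,\partial_wM)
+b(\partial_w\Lambda,\ddot M)\Big)\dd t
=-\int_{t_0}^{t_1}\langle a_\Lambda+a_M,w\rangle\,\dd t .
\]
This vanishes if $a_\Lambda+a_M=0$. For the converse, take
$w=(t-t_0)(t_1-t)(a_\Lambda+a_M)$.
\end{proof}

In the language of \cite{Ama}, this proposition says that the Levi-Civita
connection is the mean of the exponential and mixture connections.

\section{Geodesics in $\Gd$}

\subsection{Obtaining the first order equations from a Wronskian}
\label{SecMain}

The equations below were first obtained by Eriksen \cite{Eri} and by Calvo and
Oller \cite{CO91}, by integrating once the second order equations of Skovgaard
\cite{Sko}. Bensadon derived them from Noether's theorem. We now show that they
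follow from \eqref{product} by the product rule.

\begin{theo}[GIGO-$\Sigma$; Theorems 18 and 19 in \cite{GIGO}]\label{Main}
A curve $\gamma\colon t\mapsto\cN(\mu_t,\Sigma_t)$ is a geodesic of $\Gd$ if
and only if
\[
J_\mu=\Sigma_t^{-1}\dot\mu_t
\qquad\text{and}\qquad
J_\Sigma=\Sigma_t^{-1}(\dot\mu_t\mu_t^T+\dot\Sigma_t)
\]
are independent of $t$. Equivalently, it is a geodesic if and only
if\,\footnote{A differentiable solution of \eqref{firstorder} is automatically
smooth, so nothing is lost by considering smooth curves.}
\begin{equation}\label{firstorder}
\dot\mu_t=\Sigma_tJ_\mu,\qquad
\dot\Sigma_t=\Sigma_t(J_\Sigma-J_\mu\mu_t^T),
\end{equation}
where $J_\mu$ and $J_\Sigma$ are given their values at $t=0$.
\end{theo}

\begin{proof}
Since $\Lambda M$ is constant, we can set, for any tangent vector $u$,
\[
J(u):=\Lambda\,(\partial_uM)=-(\partial_u\Lambda)\,M .
\]
The linear map $J$ is injective, because $M$ is invertible and $\Lambda$ is a
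parametrization. Adding the two expressions of $J(\dot\gamma)$ and
differentiating, we get
\begin{equation}\label{wronskian}
2\,\frac{\dd}{\dd t}J(\dot\gamma)
=\frac{\dd}{\dd t}\big(\Lambda\dot M-\dot\Lambda M\big)
=\Lambda\ddot M-\ddot\Lambda M
=J(a_M+a_\Lambda).
\end{equation}
By Proposition \ref{PropAcc}, $\gamma$ is therefore a geodesic if and only if
$J(\dot\gamma)$ is constant. Finally,
\[
J(\dot\gamma)=\Sigma^{-1}\begin{pmatrix}I&-\mu\end{pmatrix}
\begin{pmatrix}\dot\Sigma+\dot\mu\mu^T+\mu\dot\mu^T&\dot\mu\\
\dot\mu^T&0\end{pmatrix}
=\begin{pmatrix}J_\Sigma&J_\mu\end{pmatrix}.
\]
Solving for $\dot\mu_t$ and $\dot\Sigma_t$ gives \eqref{firstorder}.
\end{proof}

Let us compare this with the other proofs we know. They all take
\eqref{fisherformula} as an input, and they are of two kinds.
\begin{itemize}
\item One can differentiate \eqref{fisherformula} with respect to $\Sigma$, by
means of the Christoffel symbols \cite{Sko}, the Koszul formula
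\cite[Proposition 2.4]{CP}, or the equations of Lagrange and Hamilton (an
exercise in \cite{Holm}). One must then recognize total derivatives in the
resulting equations, as in \cite[Section 2.1]{Kob}.
\item One can check the affine invariance of \eqref{fisherformula}, invoke
Noether's theorem and evaluate the quantities it provides \cite{GIGO}; see also
\cite{Bar} for a version with the moment map. This shows that the geodesics
satisfy \eqref{firstorder}. The converse comes from the existence of geodesics
and the uniqueness of solutions of \eqref{firstorder}.
\end{itemize}
Our proof starts earlier, from Definition \ref{DefFisher}. It never computes
the derivative of an inverse or of a determinant, nor a moment of order higher
than two. It involves no group and no theorem on differential equations, and
the single identity \eqref{wronskian} gives both implications.

The closest earlier formula is Eriksen's form of \eqref{firstorder} in natural
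parameters (see \cite[Equation (2.2)]{Kob}), which is
$\dot\Lambda=-J(\dot\gamma)M^{-1}$ up to sign conventions. It appears there as
a change of variables, once the geodesic equations have been computed and
integrated.

\subsection{Square root of the covariance, explicit solution}
\label{SecExpl}

We turn to the consequences of Theorem \ref{Main}. From now on, we use the
standard facts that an initial position and speed determine a unique maximal
geodesic, and that it cannot end in finite time while $(\gamma,\dot\gamma)$
stays in a compact set. We write $A^{-T}$ for $(A^{-1})^T$.

\begin{prop}\label{PropFrame}
Let $t\mapsto\cN(\mu_t,\Sigma_t)$ be a geodesic, and let $A_t$ be a solution of
the linear equation $\dot A=\frac12\dot\Sigma\Sigma^{-1}A$ with
$A_0A_0^T=\Sigma_0$. Then $AA^T=\Sigma$ at all times, and the vector
$r=A^{-1}\dot\mu$ and the symmetric matrix $S=A^{-1}\dot\Sigma A^{-T}$ satisfy
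\begin{equation}\label{frame}
\dot A=\tfrac12AS,\qquad \dot r=\tfrac12Sr,\qquad \dot S=-rr^T .
\end{equation}
Moreover, $Q=S^2+2rr^T$ is constant, and the geodesic extends to all $t\in\R$.
\end{prop}

\begin{proof}
The derivative of $A^T\Sigma^{-1}A$ is
$(\frac12-1+\frac12)A^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}A=0$, so this matrix
remains equal to $I$. Hence $AA^T=\Sigma$ and $\dot A=\frac12AS$. By Theorem
\ref{Main},
\[
r=A^TJ_\mu,\qquad S=A^T(J_\Sigma-J_\mu\mu^T)A^{-T},
\]
with $J_\mu$ and $J_\Sigma$ constant. Differentiating gives
$\dot r=\frac12Sr$ and $\dot S=\frac12S^2-rr^T-\frac12S^2$. It follows that
\[
\dot Q=-rr^TS-Srr^T+Srr^T+rr^TS=0 .
\]
Taking the trace of $Q$ shows that $S$ and $r$ are bounded. On a bounded time
interval, $A$ and $A^{-1}$ are then bounded by Gronwall's lemma, and so are
$\dot\mu=Ar$, $\mu$ and $\dot\Sigma=ASA^T$. The position and the speed thus
stay in a compact set.
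\end{proof}

\begin{cor}[GIGO-$A$; Theorem 20 in \cite{GIGO}]
Suppose that $A_0$ is invertible and that $(\mu_t,A_t)$ satisfies
\begin{equation}\label{sqrt}
\dot\mu_t=A_tA_t^TJ_\mu,\qquad
\dot A_t=\tfrac12(J_\Sigma-J_\mu\mu_t^T)^TA_t,
\end{equation}
where $J_\mu$ and $J_\Sigma$ are the values of \eqref{invariants} at $t=0$ for
the curve $t\mapsto\cN(\mu_t,A_tA_t^T)$. Then this curve is a geodesic.
\end{cor}

\begin{proof}
Take the geodesic with the same initial position and speed. Along it,
$\dot\Sigma\Sigma^{-1}=(J_\Sigma-J_\mu\mu^T)^T$ by \eqref{firstorder}. Its
mean and its square root from Proposition \ref{PropFrame}, started at $A_0$,
therefore solve \eqref{sqrt}. This polynomial system has only one solution
starting at $(\mu_0,A_0)$.
\end{proof}

The conservation of $Q$ amounts to the Riccati equation $2\dot S=S^2-Q$, and
the next proof is a form of the classical linearization of such equations. See
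\cite[Theorem C]{Kob} for a related system, and \cite{Eri,Kob} for a solution
by the exponential of a matrix of size $2d+1$.

\begin{theo}[Calvo--Oller \cite{CO91}; Theorem 21 and Corollary 22 in
\cite{GIGO}]
With the notation of Proposition \ref{PropFrame}, let
\[
C_t=\sum_{k\geq0}\frac{(t/2)^{2k}}{(2k)!}Q^k,\qquad
D_t=\sum_{k\geq0}\frac{(t/2)^{2k+1}}{(2k+1)!}Q^k .
\]
For all $t\in\R$, the matrix $C_t-D_tS_0$ is invertible, and the geodesic is
given by
\begin{equation}\label{explicit}
A_t=A_0(C_t-D_tS_0)^{-1},\qquad
\mu_t=\mu_0+2A_tD_tr_0,\qquad
\Sigma_t=A_tA_t^T .
\end{equation}
\end{theo}

\begin{proof}
Fix $x\in\R^d$ and let $z_t=A_t^{-1}(x-\mu_t)$. By \eqref{frame}, we have
$\dot z=-\frac12Sz-r$ and
\[
\ddot z=\tfrac12rr^Tz+\tfrac12S\big(\tfrac12Sz+r\big)-\tfrac12Sr=\tfrac14Qz .
\]
Since $Q$ is constant, $z_t=C_tz_0+2D_t\dot z_0$, that is,
\[
A_t^{-1}(x-\mu_t)=(C_t-D_tS_0)A_0^{-1}(x-\mu_0)-2D_tr_0 .
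\]
The part which is linear in $x$ gives $A_t$, and the choice $x=\mu_0$ gives
$\mu_t$.
\end{proof}

In \cite{GIGO}, the result is written with a matrix $G$ such that $G^2=Q$ and a
pseudo-inverse $G^-$, so that $GG^-G=G$. To recover that form, notice that
$C_t=\ch(tG/2)$ and $GD_t=D_tG=\sh(tG/2)$. The range of $Q=S_0^2+2r_0r_0^T$
contains $r_0$ and the columns of $S_0$. As $Q$ and $S_0$ are symmetric, we can
write $r_0=G^2y$ and $S_0=YG^2$, whence $GG^-r_0=r_0$ and $S_0G^-G=S_0$. Since
$C_t$ and $D_t$ are symmetric, we obtain
\[
D_tr_0=\sh(tG/2)\,G^-r_0,\qquad
C_t-D_tS_0=\big(\ch(tG/2)-S_0G^-\sh(tG/2)\big)^T .
\]

\section{Comparing GIGO and xNES}
\label{SecComp}

\subsection{Learning rates}

To give the mean and the covariance separate learning rates
$\eta_\mu,\eta_\Sigma>0$, Bensadon divides the two terms of
\eqref{fisherformula} by $\eta_\mu$ and $\eta_\Sigma$ respectively, and calls
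the result the \emph{twisted} Fisher metric. This is our first use of
\eqref{fisherformula}, which follows from Proposition \ref{PropPairing}: with
$P=\Sigma^{-1}$,
\begin{align*}
b(\dot\Lambda,\dot M)
&=-\tfrac12\tr\big(\dot P(\dot\Sigma+\dot\mu\mu^T+\mu\dot\mu^T)\big)
+(\dot P\mu+P\dot\mu)^T\dot\mu\\
&=\dot\mu^TP\dot\mu-\tfrac12\tr(\dot P\dot\Sigma),
\end{align*}
and $\dot P=-P\dot\Sigma P$.

\begin{cor}\label{CorTwist}
A curve is a geodesic of the twisted metric if and only if
\[
J_\mu^\eta=\frac1{\eta_\mu}\Sigma^{-1}\dot\mu
\qquad\text{and}\qquad
J_\Sigma^\eta=J_\mu^\eta\mu^T+\frac1{\eta_\Sigma}\Sigma^{-1}\dot\Sigma
\]
are constant along it.
\end{cor}

\begin{proof}
Let $\lambda=\sqrt{\eta_\Sigma/\eta_\mu}$. The Fisher energy of the curve
$(\lambda\mu_t,\Sigma_t)$ is $\eta_\Sigma$ times the twisted energy of
$(\mu_t,\Sigma_t)$. For the former curve, the quantities of Theorem \ref{Main}
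are $\lambda\eta_\mu J_\mu^\eta$ and $\eta_\Sigma J_\Sigma^\eta$.
\end{proof}

\subsection{Trajectories of the two updates}

\begin{defi}[Update trajectories, \cite{GIGO}]
Let $\cN(\mu_0,\Sigma_0)\in\Gd$ with $\Sigma_0=A_0A_0^T$, let $v_\mu\in\R^d$,
and let $v_\Sigma$ be a symmetric matrix. The \emph{GIGO trajectory} is the
geodesic of the twisted metric leaving $\cN(\mu_0,\Sigma_0)$ with speed
$(\eta_\mu v_\mu,\eta_\Sigma v_\Sigma)$. The \emph{xNES trajectory} is
\[
\mu_t=\mu_0+t\eta_\mu v_\mu,\qquad
\Sigma_t=A_0\exp\big(t\eta_\Sigma A_0^{-1}v_\Sigma A_0^{-T}\big)A_0^T .
\]
\end{defi}

Since Corollary \ref{CorTwist} is an equivalence, we can test it directly on
the xNES trajectory.

\begin{prop}[Section 5 in \cite{GIGO}]\label{PropxNES}
The GIGO and xNES trajectories coincide if and only if $v_\mu=0$.
\end{prop}

\begin{proof}
They have the same initial position and speed, so they coincide if and only if
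the xNES trajectory is a geodesic. Along the latter, we have
$\Sigma_t^{-1}\dot\Sigma_t=\eta_\Sigma\Sigma_0^{-1}v_\Sigma$, so that
\[
J_\mu^\eta=\Sigma_t^{-1}v_\mu,\qquad
J_\Sigma^\eta=J_\mu^\eta\mu_t^T+\Sigma_0^{-1}v_\Sigma .
\]
If $v_\mu=0$, both are constant. If both are constant, differentiating the
second one gives $\eta_\mu\Sigma_0^{-1}v_\mu v_\mu^T=0$, and so $v_\mu=0$.
\end{proof}

This also gives the description of xNES as \emph{Blockwise GIGO} \cite{GIGO},
where the mean follows a geodesic of the submanifold $\{\Sigma=\Sigma_0\}$ and
the covariance follows a geodesic of $\{\mu=\mu_0\}$. Indeed, the first
submanifold has a constant metric, so its geodesics are straight lines. The
xNES trajectory with $v_\mu=0$ is a geodesic which lies in the second
submanifold, so it is also a geodesic of that submanifold.

\section*{Conclusion}
\addcontentsline{toc}{section}{Conclusion}

The first order equations behind GIGO come from two facts: a geodesic has
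opposite accelerations in natural parameters and in moments, and for Gaussian
distributions the matrices $\Lambda$ and $M$ have a constant product. Together,
they make the geodesic equation the derivative of a Wronskian. The first fact
holds for every regular exponential family, so looking for bilinear relations
between natural parameters and moments may be a way to compute the GIGO update
in other families.

\end{document}
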